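# A Short Proof that SGD Competes with Ridge Regression in Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Wu, Braverman, Gu, Foster and Kakade showed that, on a broad class of Gaussian least squares problems, tuned one-pass SGD matches every ridge estimator after a logarithmic increase in sample size. Their proof rests on the benign overfitting theory of both algorithms. We give a short, self-contained proof that uses no concentration inequality and no eigenvalue estimate for a random matrix. The main step is to rotate two columns of the design into each other and differentiate. The resulting identity ties the bias of ridge in one coordinate to its variance in any other, and this determines a suitable stepsize for SGD. The argument also recovers the quadratic separation between the two methods, and it turns the product in the sample size condition into a maximum.

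## 1 Introduction

Stochastic gradient descent (SGD) often generalizes well without a penalty term. In least squares, this implicit regularization can be measured against an explicit one, ridge regression, on each problem instance. Zou et al. [1] carried out this comparison. Their main theorem says that tuned SGD is within a constant factor of ridge once its sample size is inflated by about $(1+R^2)\kappa$ times a logarithm. Here $R^2$ is the signal-to-noise ratio and $\kappa$ measures the decay of the spectrum.

Their proof first obtains a sharp risk bound for each algorithm. For ridge, this requires concentration of the eigenvalues of truncated Gram matrices, bounds for projections onto random subspaces, and the analysis of a critical index [2, 3]. The conclusion, however, only asserts that some stepsize works. This suggests a question:

> *Can SGD be compared with ridge regression without computing the effective regularization of ridge?*

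**Our Contributions.** We show that it can.

- We prove the instance-wise comparison theorem of [1] from first principles, for all sample sizes, all real ridge parameters, and finite or infinite dimension. One derivative computation (Lemma 5.2) takes the place of the random matrix estimates.
- The sample inflation we need is of order $\max\{1+R^2,\ \kappa\log(R^2N)\}$, rather than the product of these terms.
- The same lemmas give the quadratic separation of [1] in a few lines.

When the dimension is at least the ridge sample size, we obtain the theorem exactly as printed in [1]. In lower dimension, the printed condition needs an absolute constant and a truncation at 1. We prove it in that form and show that neither can be omitted.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Logarithms are natural, and $\|w\|_H^2=w^\top Hw$. We write $w[i]$ for the $i$-th coordinate of $w$, and $\chi_k^2$ for a chi-squared variable with $k$ degrees of freedom.

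## 2 Related Work

**Excess Risk Bounds for Ridge Regression.** The lower bound in [1] adapts those of Bartlett et al. [2] and Tsigler and Bartlett [3]. We keep three elementary ideas from these papers: the leave-one-column-out formula, a Cauchy–Schwarz bound for the variance, and the sign flip that cancels cross terms in the bias. Related tools appear in Gaussian sketching [4]. Cheng and Montanari [5] approximate ridge by an equivalent sequence model, and Mourtada and Rosasco [6] give elementary upper bounds.

Differentiating an expectation along a symmetry is a standard device, familiar from Schwinger–Dyson equations. We are not aware of an earlier use of it for this comparison.

**Excess Risk Bounds for SGD.** The SGD bound used in [1] comes from the operator analysis in [7], which was simplified by Meterez et al. [8] and sharpened by Zhao et al. [9]. We need only a coarse version and claim no novelty for it. Its martingale proof is essentially the one in Wan and Fang [10, Appendix A.3], and is related to the Volterra equation of Paquette et al. [11].

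**Implicit versus Explicit Regularization.** Comparisons made one coordinate at a time go back to the fixed design results of Dhillon et al. [12] and Ali et al. [13]. For random design, Wu et al. [14] show that gradient descent dominates ridge, using the lower bound of [1–3]. Kim et al. [15] extend such comparisons to monotone spectral filters, a class that does not contain one-pass SGD. The simplest earlier route we know to the theorem of [1] combines its ridge analysis with the SGD analysis of [8] or [10]. Our simplification is in the ridge half.

## 3 Problem Setup and Preliminaries

Let $x\sim\mathcal N(0,H)$ in a separable Hilbert space of dimension $d\le\infty$. We work in an eigenbasis of $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}H<\infty$. The response is $y=\langle x,w^*\rangle+\xi$, where $\xi$ is independent of $x$, has mean zero, and has variance $\sigma^2>0$. We exclude the trivial case $w^*=0$ and put
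$$s_i=\lambda_i\,w^*[i]^2,\qquad R^2=\|w^*\|_H^2/\sigma^2,\qquad\text{so that}\quad \sum_i s_i=R^2\sigma^2 .$$

**Constant-Stepsize SGD with Tail-Averaging.** Given an even sample size $M$ and a stepsize $\gamma>0$, start from $w_0=0$ and set
$$w_t=w_{t-1}+\gamma\,(y_t-\langle w_{t-1},x_t\rangle)\,x_t,\qquad w_{\rm sgd}=\frac2M\sum_{t=M/2}^{M-1}w_t .$$
The tuned risk is $\mathrm{SGDRisk}=\inf_{\gamma>0}\mathbb E\|w_{\rm sgd}-w^*\|_H^2$.

**Ridge Regression.** Given $N$ samples with design matrix $X$ and response vector $\mathbf y$, set
$$w_{\rm ridge}=X^\top(XX^\top+\lambda I)^{-1}\mathbf y,\qquad \mathrm{RidgeRisk}=\mathbb E\|w_{\rm ridge}-w^*\|_H^2 .$$
At $\lambda=0$ we take the limit $\lambda\downarrow0$, which is the minimum-norm least squares estimator. Since $\mathrm{RidgeRisk}>0$, a bound $\mathrm{SGDRisk}\lesssim\mathrm{RidgeRisk}$ yields an actual stepsize satisfying the same bound with twice the constant.

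**Generalizable Regime.** Following [1], ridge is *generalizable* if its expected excess loss is at most $\sigma^2$. For the loss $\frac12\mathbb E(y-\langle w,x\rangle)^2$, this means $\mathrm{RidgeRisk}\le2\sigma^2$.

## 4 Gaussian Least Squares Problems

As in [1], define
$$\kappa=\kappa(N)=\frac{\operatorname{tr}H}{N\lambda_{\min\{N,d\}}},\qquad a=\kappa R\sqrt N .$$

**Theorem 4.1 (Instance-wise comparison).** *Let $\lambda\in\mathbb R$, and suppose that ridge with $N$ samples is generalizable. Then*
$$\mathrm{SGDRisk}\lesssim\mathrm{RidgeRisk}$$
*under any one of the following conditions:*

1. $M\ge\max\{1+R^2,\ 4000\,\kappa\log(R^2N)\}\cdot N$;
2. $M\ge\max\{1+R^2,\ 12000\}\cdot\max\{1,\ \kappa\log a\}\cdot N$;
3. $d\ge N$ *and* $M\ge(1+R^2)\cdot\kappa\log(a)\cdot N$.

The inequality in condition 3 is the one printed in [1]. Condition 2 covers every dimension. Its truncation $\max\{1,\cdot\}$ also appears in the proof in [1], and its constant matters only when $R$ is bounded. Both changes are forced.

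**Proposition 4.2.** *For $d<N$, the condition $M\ge C(1+R^2)\kappa\log(a)N$ is insufficient for every constant $C>0$. So is the condition $M\ge(1+R^2)\max\{1,\kappa\log a\}N$.*

In the other direction, ridge can need almost quadratically more samples than SGD.

**Theorem 4.3 (Best-case comparison).** *For every even $M\ge100$, there is an instance with $R^2=1$ and $1\le\kappa(M)\le2$ such that $\mathrm{RidgeRisk}\gtrsim\mathrm{SGDRisk}$ for all $\lambda\in\mathbb R$ and all $N\le M^2/\log^2M$.*

## 5 An Overview of the Proof

SGD is governed by a single parameter, the time $T=\gamma M/2$.

**Lemma 5.1 (SGD).** *For $0\le T\le T_M:=M/(12\operatorname{tr}H)$,*
$$\mathrm{SGDRisk}\le\sum_i s_i\,e^{-2T\lambda_i}+\frac{24(1+R^2)\sigma^2}{M}\sum_i\min\{1,T\lambda_i\}^2 .$$

We attach a comparable time to ridge. Fix $\lambda>0$. The columns of $X$ are $\sqrt{\lambda_i}\,z_i$, where the $z_i\sim\mathcal N(0,I_N)$ are independent. Put
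$$A=\lambda I+\sum_i\lambda_iz_iz_i^\top,\qquad P=X^\top A^{-1}X,\qquad u_i=\lambda_iA^{-1}z_i,\qquad p_i=P_{ii}=u_i^\top z_i .$$
Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le N$. With $A_{-i}=A-\lambda_iz_iz_i^\top$ and $q_i=z_i^\top A_{-i}^{-1}z_i$, the Sherman–Morrison formula gives
$$u_i=\frac{\lambda_iA_{-i}^{-1}z_i}{1+\lambda_iq_i},\qquad p_i=\frac{\lambda_iq_i}{1+\lambda_iq_i}\in(0,1)\quad\text{a.s.}\tag{1}$$
One may think of $p_i$ as the fraction of $w^*[i]$ that ridge recovers. Define
$$\beta_i=\sqrt{\mathbb E(1-p_i)^2},\qquad \nu_i=\sqrt{\mathbb E\,p_i^2},\qquad V=\sum_i\mathbb E\|u_i\|^2 .$$
In coordinate $i$, the number $\beta_i$ gives a lower bound on the bias and $\nu_i$ gives one on the variance. The key lemma couples different coordinates.

**Lemma 5.2 (Rotation inequality).** *For all $i$ and $j$,*
$$\lambda_i\,\beta_i\,\nu_j\ \ge\ \lambda_j\,(1-\beta_i-2\nu_j).$$

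Thus a small bias in one coordinate forces variance in all of them. Call $i$ *learned* if $\beta_i\le1/4$. Learned coordinates have $\mathbb Ep_i\ge3/4$, so there are finitely many. Define
$$T_*=\max_{i\text{ learned}}\frac1{\lambda_i\beta_i},$$
with $T_*=0$ if no coordinate is learned. By definition,
$$\beta_i\ge\frac1{T_*\lambda_i}\ \text{ if $i$ is learned},\qquad \beta_i>\frac14\ \text{ otherwise}.\tag{2}$$
Lemma 5.2 shows that the same $T_*$ controls the variance.

**Lemma 5.3 (Ridge).** *For $\lambda>0$,*
$$\mathrm{RidgeRisk}\ge\sum_is_i\beta_i^2+\sigma^2V,\qquad V\ge\frac1{48N}\sum_j\min\{1,T_*\lambda_j\}^2 .$$

Since $e^{-t}\le1/t$, Lemmas 5.1 and 5.3 compare term by term at $T=T_*$. The only obstacle is that $T_*$ may exceed $T_M$. In that case we run SGD for time $T_M$ and use exponential decay on the learned coordinates. This works because their eigenvalues cannot be too small.

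**Lemma 5.4 (Learned eigenvalues).** *Every learned coordinate $i$ satisfies*
$$\lambda_i\ge\frac{\lambda_{\min\{N,d\}}}{\max\{20,\ 320V\}} .$$

The corresponding step in [1] argues that a critical index above $N$ would force risk $\gtrsim\sigma^2$. Because of the hidden constant, this alone does not contradict generalizability. Lemma 5.4 supplies the quantitative statement that is needed.

Appendix A proves Lemma 5.1 and the results of Section 4. Appendix B proves the three ridge lemmas.

## 6 Conclusions

Comparing SGD with ridge does not require a formula for the effective regularization of ridge. It is enough that one time scale controls both its bias and its variance, and rotation invariance provides this. The price is that the stepsize is defined through expectations and that the argument is specific to Gaussian designs. We do not treat the one-hot warm-up of [1], or the sub-Gaussian extension mentioned in a footnote there.

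## References

[1] D. Zou, J. Wu, V. Braverman, Q. Gu, D. P. Foster, S. M. Kakade. The benefits of implicit regularization from SGD in least squares problems. NeurIPS, 2021.

[2] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[3] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[4] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[5] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

[6] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[7] D. Zou, J. Wu, V. Braverman, Q. Gu, S. M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

[8] A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan, S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535.

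[9] Q. Zhao, X. Li, Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.

[10] H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

[11] C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. COLT, 2021.

[12] P. S. Dhillon, D. P. Foster, S. M. Kakade, L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.

[13] A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.

[14] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. COLT, 2026. arXiv:2509.17251.

[15] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

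## A Proof of Gaussian Least Squares

### A.1 Excess risk bound of SGD

*Proof of Lemma 5.1.* The case $T=0$ follows by letting $T\downarrow0$. So take $\gamma=2T/M\in(0,1/(6\operatorname{tr}H)]$. The error $\eta_t=w_t-w^*$ satisfies
$$\eta_t=(I-\gamma H)\eta_{t-1}+\gamma\zeta_t,\qquad \zeta_t=(\xi_t-\langle x_t,\eta_{t-1}\rangle)x_t+H\eta_{t-1}.$$
The $\zeta_t$ are martingale differences, so the terms of
$$\eta_t[i]=-(1-\gamma\lambda_i)^tw^*[i]+\gamma\sum_{k=1}^t(1-\gamma\lambda_i)^{t-k}\zeta_k[i]\tag{3}$$
are orthogonal in $L^2$. Write $r_t=\mathbb E\|\eta_t\|_H^2$. Bounding a conditional variance by a second moment, and using Cauchy–Schwarz with Gaussian fourth moments, we get
$$\mathbb E\,\zeta_t[i]^2\le\lambda_i(\sigma^2+3r_{t-1}).$$

We claim that $\sigma^2+3r_t\le K:=6(1+R^2)\sigma^2$ for all $t$. If this holds before time $t$, then (3) gives
$$r_t\le R^2\sigma^2+K\gamma^2\sum_i\lambda_i^2\sum_{k\ge0}(1-\gamma\lambda_i)^{2k}\le R^2\sigma^2+K\gamma\operatorname{tr}H\le R^2\sigma^2+K/6 .$$
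The claim follows by induction.

Now average (3) over $M/2\le t<M$. The deterministic term has absolute value at most $e^{-T\lambda_i}|w^*[i]|$. Each of the fewer than $M$ variables $\zeta_k[i]$ has second moment at most $K\lambda_i$, and its coefficient is
$$\frac{2\gamma}M\sum_{t=\max\{k,M/2\}}^{M-1}(1-\gamma\lambda_i)^{t-k}\le\min\Big\{\gamma,\frac2{M\lambda_i}\Big\}=\frac{2\min\{1,T\lambda_i\}}{M\lambda_i}.$$
Hence coordinate $i$ contributes at most $s_ie^{-2T\lambda_i}+(4K/M)\min\{1,T\lambda_i\}^2$ to the risk. ∎

### A.2 Reduction to positive ridge parameters

Let $\boldsymbol\xi$ be the vector of noises. For $\lambda\ne0$ we have $w_{\rm ridge}-w^*=-(I-P)w^*+X^\top A^{-1}\boldsymbol\xi$, and therefore
$$\mathrm{RidgeRisk}=\mathbb E\|(I-P)w^*\|_H^2+\sigma^2V,\qquad V=\mathbb E\operatorname{tr}(HX^\top A^{-2}X).\tag{4}$$

As $\lambda\downarrow0$, the first term converges to the bias at $\lambda=0$ by dominated convergence. The second increases to the variance at $\lambda=0$ by monotone convergence. So the risks converge, and generalizability at $\lambda=0$ implies $V\le2$ for every $\lambda>0$.

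If $\lambda<0$, then $A_{-1}$ is negative definite with positive probability, because $\operatorname{tr}H<\infty$. Condition on such an $A_{-1}$ and on the direction of $z_1$. By the formula for $u_1$ in (1), $\|u_1\|^2$ has a double pole at a positive value of $\|z_1\|$. Thus $\mathrm{RidgeRisk}=\infty$.

It therefore suffices to prove Theorem 4.1 for $\lambda>0$ and $V\le2$, and Theorem 4.3 for $\lambda>0$.

### A.3 Proof of Theorem 4.1

Taking $T=0$ in Lemma 5.1 gives $\mathrm{SGDRisk}\le R^2\sigma^2$. By Lemma 5.3, this settles the theorem if no coordinate is learned, and also whenever $R^2\lesssim V$.

So assume that some $i$ is learned. Then $T_*\lambda_i\ge4$, and hence $V\ge1/(48N)$. Set $T=\min\{T_*,T_M\}$. Whenever $M\ge(1+R^2)N$, Lemmas 5.1 and 5.3 give
$$\mathrm{SGDRisk}\le\sum_is_ie^{-2T\lambda_i}+1152\,\sigma^2V.\tag{5}$$

**Condition 1.** If $i$ is not learned, then $e^{-2T\lambda_i}\le1\le16\beta_i^2$. If $i$ is learned, then $e^{-2T_*\lambda_i}\le\beta_i^2$ by (2), while Lemma 5.4 with $V\le2$ gives
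$$2T_M\lambda_i\ge\frac{M}{3840\,\kappa N}\ge\log(R^2N).$$
Thus $e^{-2T\lambda_i}\le16\beta_i^2+1/(R^2N)$ for every $i$. By (5),
$$\mathrm{SGDRisk}\le16\sum_is_i\beta_i^2+\frac{\sigma^2}N+1152\,\sigma^2V\le1200\,\mathrm{RidgeRisk}.$$

**Condition 2.** This implies condition 1, because
$$\kappa\log(R^2N)=2\kappa\log a+2\kappa\log(1/\kappa)\le2\kappa\log a+1\le3\max\{1,\kappa\log a\}.$$

**Condition 3.** Here $\kappa\ge1$. If $a<e$, then $R^2<e^2/N\lesssim V$ and we are done. So let $a\ge e$, which gives $M\ge(1+R^2)\kappa N$. If $1+R^2\ge12000$, then condition 2 holds. If $1+R^2<12000$ and $V\ge1/48$, then again $R^2\lesssim V$.

Finally, if $V<1/48$, then Lemma 5.3 forces $T_*\lambda_N<1$. Hence $T_M\ge1/(12\lambda_N)>T_*/12$. By (2), $e^{-T\lambda_i}\le12\beta_i$ for all $i$, and (5) completes the proof. ∎

**Remark.** Generalizability can be dropped if $M\ge(1+R^2)\max\{1,2000\,\kappa\log(R^2N)\}N$. Indeed, either $V\ge R^2$ and $T=0$ works, or the denominator in Lemma 5.4 is at most $320(1+R^2)$ and the argument for condition 1 applies.

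### A.4 Proof of Proposition 4.2

For the first claim, take $d=1$, $H=1$, $R=1$ and $\lambda=0$. Then $a=N^{-1/2}<1$, so the condition allows $M=2$. The SGD output is then $w_1$, whose risk is at least $(1-2\gamma+3\gamma^2)\sigma^2\ge2\sigma^2/3$. The ridge risk is $\sigma^2/(N-2)$, which tends to zero.

For the second claim, take $H=\operatorname{diag}(1,1/(N-1))$, $w^*=(0,\sigma\sqrt{N-1})$ and $\lambda=0$, with $N$ large. Then $\kappa=R=1$ and
$$\mathrm{RidgeRisk}=2\sigma^2\,\mathbb E[1/\chi^2_{N-1}]=\frac{2\sigma^2}{N-3}.$$
The condition allows $M$ to be the least even integer above $N\log N$.

If $\gamma\le3/4$, keep only the mean error in the second coordinate, and only the first $N$ terms of its average. The risk is at least
$$\sigma^2\left[\frac{2N}M\Big(1-\frac{3}{4(N-1)}\Big)^{M/2+N}\right]^2\gtrsim\frac{\sigma^2}{N^{3/4}\log^2N}.$$

If $\gamma>3/4$, then
$$\mathbb E\,\eta_t[1]^2\ge(1-2\gamma+3\gamma^2)\,\mathbb E\,\eta_{t-1}[1]^2+\gamma^2\sigma^2,\qquad 1-2\gamma+3\gamma^2\ge19/16 .$$
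The last innovation $\zeta_{M-1}[1]$ has second moment at least $2\,\mathbb E\,\eta_{M-2}[1]^2$. It enters the output with weight $2\gamma/M$ and is orthogonal to the other terms. So the risk is $\gtrsim\sigma^2(19/16)^M/M^2$.

Together, these bounds give $\mathrm{SGDRisk}/\mathrm{RidgeRisk}\to\infty$. ∎

### A.5 Proof of Theorem 4.3

As in [1], we use one spike and a flat tail, here scaled to keep $\kappa(M)$ bounded. Let $d=M+1$, $w^*=\sigma e_1$, $\lambda_1=1$, and $\lambda_j=1/(\sqrt M\log M)$ for $j\ge2$. Then $R=1$ and $\kappa(M)=1+(\log M)/\sqrt M\in[1,2]$.

For $M\ge100$, the time $T=\frac12\log M$ is at most $T_M$. Lemma 5.1 gives $\mathrm{SGDRisk}\le61\sigma^2/M$.

Now apply Lemma 5.3. If $T_*\le\sqrt M$, then $\beta_1\ge M^{-1/2}$ by (2), so $\mathrm{RidgeRisk}\ge\sigma^2/M$. Otherwise,
$$\mathrm{RidgeRisk}\ge\sigma^2V\ge\frac{\sigma^2M}{48N\log^2M}\ge\frac{\sigma^2}{48M}.\qquad∎$$

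## B Proof of the Ridge Bounds

### B.1 Proof of Lemma 5.2

For $i=j$, the right side is nonpositive because $\beta_i+\nu_i\ge1$. For $i\ne j$, replace $(z_i,z_j)$ by
$$(z_i\cos\theta+z_j\sin\theta,\ \ z_j\cos\theta-z_i\sin\theta).$$
This preserves the joint law of the columns. At $\theta=0$,
$$\dot z_i=z_j,\qquad\dot z_j=-z_i,\qquad\dot A=(\lambda_i-\lambda_j)(z_iz_j^\top+z_jz_i^\top),$$
and therefore
$$\frac{d}{d\theta}\big(\lambda_i\lambda_j\,z_i^\top A^{-1}z_j\big)=\lambda_ip_j-\lambda_jp_i-(\lambda_i-\lambda_j)(p_ip_j+P_{ij}^2).$$
Since $A\succeq\lambda I$, the derivative is bounded, uniformly in $\theta$, by a polynomial in $\|z_i\|^2+\|z_j\|^2$. We may thus differentiate the constant expectation, which gives
$$\lambda_i\,\mathbb E\big[p_j(1-p_i)-P_{ij}^2\big]=\lambda_j\,\mathbb E\big[p_i(1-p_j)-P_{ij}^2\big].$$
The left side is at most $\lambda_i\beta_i\nu_j$ by Cauchy–Schwarz. Since $P\succeq0$, we have $P_{ij}^2\le p_ip_j\le p_j$. So the right side is at least $\lambda_j\mathbb E[p_i-2p_j]\ge\lambda_j(1-\beta_i-2\nu_j)$. ∎

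### B.2 Proof of Lemma 5.3

**Bias Lower Bound.** The $i$-th coordinate of $(I-P)w^*$ is
$$(1-p_i)\,w^*[i]-\sum_{j\ne i}P_{ij}\,w^*[j].$$
Replacing $z_i$ by $-z_i$ fixes the first term and negates the second, so the two are orthogonal in $L^2$. The first inequality of the lemma now follows from (4).

**Variance Lower Bound.** If $\nu_j\le1/4$, then Lemma 5.2 gives $\nu_j\ge\lambda_j/(4\lambda_i\beta_i)$ for every learned $i$. Hence, in all cases,
$$\nu_j\ge\tfrac14\min\{1,T_*\lambda_j\}.$$

It remains to show that $\nu_j^2\le3N\,\mathbb E\|u_j\|^2$. Condition on the other columns and on the direction of $z_j$, and let $\rho=\|z_j\|^2\sim\chi_N^2$. By (1), $p_j=c\rho/(1+c\rho)$ for a constant $c>0$, so $f(\rho)=(p_j/\rho)^2$ is decreasing. Under this conditioning,
$$\mathbb E\big[\rho(\rho-N-2)f(\rho)\big]\le f(N+2)\,\mathbb E\big[\rho(\rho-N-2)\big]=0 .$$
Thus $\mathbb E\,p_j^2\le(N+2)\,\mathbb E[p_j^2/\rho]$. Finally, $p_j^2=(u_j^\top z_j)^2\le\rho\|u_j\|^2$ and $N+2\le3N$. ∎

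### B.3 Proof of Lemma 5.4

We use the classical fact behind Hotelling's $T^2$ law. Let $Z\in\mathbb R^{N\times m}$ and $z\in\mathbb R^N$ have independent standard Gaussian entries, with $1\le m\le N$. Write $z=Zc+r$, where $r$ is orthogonal to the columns of $Z$. Then
$$\|r\|^2\sim\chi^2_{N-m},\qquad\|c\|^2\sim\chi^2_m/\chi^2_{N-m+1},\tag{6}$$
with independent numerator and denominator. Indeed, $c\sim\mathcal N(0,(Z^\top Z)^{-1})$ given $Z$. By rotation invariance, $\|c\|^2$ then has the law of $\chi_m^2\,[(Z^\top Z)^{-1}]_{11}$. The last factor is the inverse squared distance from one column to the span of the others.

Let $i$ be learned. We may assume that $d>N$ and $\varepsilon:=\lambda_i/\lambda_N<1/20$, so that $i>N$. We must show that $V\ge1/(320\varepsilon)$.

**Step 1: likely events.** For $j\in\{1,\dots,N\}\cup\{i\}$, let $E_j=\{\lambda_iq_j\ge1\}$. By (1) and Markov's inequality,
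$$\mathbb P(E_i)=\mathbb P(p_i\ge1/2)\ge1-4\beta_i^2\ge3/4 .$$
For $j\le N$, put $B=A_{-j}-\lambda_iz_iz_i^\top$. Since $\lambda_j\ge\lambda_i$,
$$q_j\ge z_j^\top(B+\lambda_jz_iz_i^\top)^{-1}z_j .$$
Swapping $z_i$ and $z_j$ turns the right side into $q_i$. So $\mathbb P(E_j)\ge3/4$ as well.

**Step 2: a deterministic inequality.** The vector $b=u_j/p_j$ satisfies $b^\top z_j=1$ and $b^\top A_{-j}b=1/q_j$. Let $Z$ consist of $m$ of the vectors $z_1,\dots,z_N$, not including $z_j$, and write $z_j=Zc+r$ as above. On $E_j$ we have $p_j\ge1/2$. We also have $\|Z^\top b\|^2\le\varepsilon$ there, because $A_{-j}\succeq\lambda_NZZ^\top$. Expanding $1=b^\top(Zc+r)$ gives
$$\mathbf 1_{E_j}\le\sqrt\varepsilon\,\|c\|+2\|u_j\|\,\|r\|.\tag{7}$$

**Step 3: two choices of $m$.** First take $j=i$ and $m=N$, so that $r=0$. By (6), (7) and the bound $\mathbb P(\chi_1^2\le t)\le\sqrt t$,
$$3/4\le\mathbb P(\chi_1^2\le\varepsilon\chi_N^2)\le\sqrt{\varepsilon N}.$$
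So $\varepsilon N\ge1/2$, and $\ell=\lfloor20\varepsilon N\rfloor$ satisfies $16\varepsilon N+1\le\ell<N$.

Next take any $j\le N$ and $m=N-\ell$. By (6), $\mathbb E\|r\|^2=\ell$ and $\mathbb E\|c\|^2=m/(\ell-1)\le1/(16\varepsilon)$. Taking expectations in (7) and applying Cauchy–Schwarz,
$$\frac34\le\frac14+2\sqrt{\ell\,\mathbb E\|u_j\|^2}.$$
Hence $\mathbb E\|u_j\|^2\ge1/(16\ell)\ge1/(320\varepsilon N)$. Summing over $j\le N$ gives $V\ge1/(320\varepsilon)$. ∎
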